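# Minimax rates for the volume under the ROC surface under logistic nonignorable verification with a categorical instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the volume under the ROC surface (VUS) can be estimated, in the worst case, under nonignorable verification bias. We assume logistic verification, a compact parameter set, bounded continuous covariates with density bounded below, and a finite-valued instrument whose effects on the disease odds are fixed. When a multinomial logistic disease model holds in the whole population, the minimax rate for three classes is $n^{-1/2}$, $n^{-1/6}$ or $n^{-1/10}$, according to whether the instrument isolates three classes, one or none, in a linear-algebraic sense. Four existing full likelihood estimators attain these rates. In particular, a valid binary instrument with three distinct effects, however strong, leaves the rate at $n^{-1/10}$. When the disease model is assumed for verified subjects only, no estimator is uniformly consistent unless every class is isolated. For $K$ classes and no instrument, the rate in the whole-population model is $n^{-1/\max\{10,\,2K-1\}}$.

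**Key words:** Diagnostic test; Instrumental variable; Minimax lower bound; Nonignorable missing data; ROC analysis; Verification bias.

## 1 Introduction and background

The ability of a continuous test to rank three disease classes is commonly summarised by the VUS (Scurfield, 1996). More generally, for $K\ge2$ ordered classes, let $T_1,\dots,T_K$ be independent test results, one from each class, and set
$$\mu=\Pr(T_1<\dots<T_K).$$
This is the area under the ROC curve when $K=2$ and the VUS when $K=3$. Often the class is verified for some subjects only. Verification is called nonignorable if it depends on the class itself, given the test and the covariates.

Two parametric approaches to this problem share a logistic verification model. The first assumes a logistic disease model in the whole population and maximises the observed likelihood. It is due to Liu and Zhou (2010) for two classes. To Duc, Chiogna and Adimari (2019) extended it to three, obtaining full imputation (FI), mean score imputation (MSI), inverse probability weighting (IPW) and pseudo doubly robust (PDR) estimators.

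To, Adimari and Chiogna (2019) proposed the second approach as an improvement on the first. Following Wang, Shao and Kim (2014) and Riddles, Kim and Im (2016), they model the disease among verified subjects only, solve a mean score equation, and use an instrument, that is, a covariate excluded from the verification model. Their condition (D1) asks that the disease probabilities differ at two values of the instrument. For two classes, Hu, Yu and Li (2024) studied likelihood inference in the verified-only model without an instrument.

All these papers establish root-$n$ normality at a fixed regular parameter value. Such results do not say what accuracy can be guaranteed over the model, or how much an instrument adds to that guarantee.

We answer both questions for three classes and every finite-valued instrument, with logistic links, bounded covariates and a compact parameter set. In the whole-population model exactly three minimax rates occur: $n^{-1/2}$, $n^{-1/6}$ and $n^{-1/10}$. The full likelihood estimators attain each of them, so no method can improve on their worst-case rate. A binary instrument with three distinct effects gives the same rate as no instrument. In the verified-only model, a binary instrument never allows uniformly consistent estimation of the VUS. We also find the exact rate for any number of classes without an instrument. The slow rates arise where the test has small coefficients in both regressions, so they do not contradict the pointwise theory.

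Slow rates caused by singular information in selection models go back to Lee and Chesher (1986) and Rotnitzky et al. (2000). Song (2026) obtains uniform rates for slopes in a Gaussian/probit selection model, and Yang and Wu (2026) find a fifth-order degeneracy in logistic regression with measurement error. Bücker (2026) studies instruments of vanishing relevance, whereas ours is fixed. Beppu and Morikawa (2024) show that completeness is equivalent to nonparametric identification for a categorical outcome and instrument. Our Theorem 3.2 is an elementary counterpart of their result; our main contribution is Theorem 3.1. We borrow moment matching and interpolating polynomials from the theory of finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). The interchange of two logistic factors, used in Scenario I below, is a known symmetry in positive-unlabelled learning (Furmańczyk et al., 2023).

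Section 2 sets out the models and estimators. Section 3 states the results and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 applies the results to three classes, and Section 6 concludes. Technical arguments are in the Appendices.

## 2 The proposal

Let $D_1,\dots,D_K$ be the class indicators, which are observed when $V=1$. Let $X\in\mathbb R^d$ contain the test $T$ as its first coordinate, followed by any other continuous covariates. The instrument $Z$ takes values in $\{1,\dots,L\}$, and $L=1$ means that there is no instrument. The verification model is
$$\pi_k(x)=\Pr(V=1\mid X=x,Z=z,D_k=1)=\operatorname{expit}(c_k+\beta^\top x).\tag{2.1}$$
Write $\rho_k(x,z)=\Pr(D_k=1\mid X=x,Z=z)$, and define
$$m_k(x,z)=\frac{\Gamma_{zk}\exp(a_k+b_k^\top x)}{\sum_j\Gamma_{zj}\exp(a_j+b_j^\top x)},\tag{2.2}$$
where the $L\times K$ matrix $\Gamma$ has positive entries and describes the effect of the instrument. The two disease models are:

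- **(W)** the whole-population model, $\rho_k=m_k$;
- **(V)** the verified-only model, $\Pr(D_k=1\mid x,z,V=1)=m_k$, so that $\rho_k\propto m_k/\pi_k$.

Put $\vartheta=(a,b,c,\beta,\log\Gamma)$. Given $(x,z)$, the observable outcomes have probabilities $p_k=\rho_k\pi_k$ (verified, class $k$) and $p_0=1-\sum_{k\ge1}p_k$ (unverified).

We propose to classify instruments as follows. Class $k$ is **isolated** if the $k$-th unit vector lies in the row space of $\Gamma$. Equivalently, column $k$ is not a linear combination of the other columns, or every $v\in\ker\Gamma$ has $v_k=0$. All classes are isolated exactly when $\Gamma$ has rank $K$, which is the usual completeness condition.

The upper bounds use the full likelihood estimators. Let $\widehat\vartheta$ be a measurable global maximiser of the observed likelihood of the model in question, over the parameter set $\Theta$ of Section 3. With $\pi=\sum_kD_k\pi_k$ and $\rho_{k(0)}=\rho_k(1-\pi_k)/p_0$, define
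$$D_{k,\rm FI}=\rho_k,\qquad D_{k,\rm MSI}=VD_k+(1-V)\rho_{k(0)},$$
$$D_{k,\rm IPW}=VD_k/\pi,\qquad D_{k,\rm PDR}=VD_k/\pi-\rho_{k(0)}(V/\pi-1).$$
For each choice $*$, let
$$\widehat\mu_*=\frac{\sum \mathrm I(T_{i_1}<\dots<T_{i_K})\prod_kD_{ki_k,*}(\widehat\vartheta)}{\sum\prod_kD_{ki_k,*}(\widehat\vartheta)},\tag{2.3}$$
where the sums run over ordered $K$-tuples of distinct subjects. We truncate $\widehat\mu_*$ to $[0,1]$ and set it to zero if the denominator vanishes.

## 3 Asymptotic behaviour

Fix $\Gamma$ and $d\ge1$. We assume that:

**(C1)** the $n$ subjects are independent and identically distributed, and the law $G$ of $(X,Z)$ has a density on $[-1,1]^d\times\{1,\dots,L\}$ that is at least half the uniform density; $G$ is otherwise unknown;

**(C2)** $\vartheta$ lies in the cube $\Theta$ on which all coordinates are bounded by $B$ in absolute value, where $B$ exceeds a constant depending only on $\Gamma$.

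Let $\Theta(\Gamma)$ be the part of $\Theta$ with the given $\Gamma$. The minimax risk is
$$R_n=\inf_{\widehat\mu}\ \sup_{\vartheta\in\Theta(\Gamma),\,G}\ \mathbb E|\widehat\mu-\mu|.$$
Thus the lower bounds allow an estimator to know $\Gamma$, although the estimators (2.3) do not use it. Constants may depend on $\Gamma$, $B$ and $d$.

**Theorem 3.1.** *Under (C1), (C2), (2.1) and model (W), the following hold as $n\to\infty$.*

*(a) If every class is isolated, then $R_n\asymp n^{-1/2}$.*

*(b) If some classes are isolated, but not all, then $R_n\asymp n^{-1/6}$.*

*(c) If no class is isolated, then $R_n\gtrsim n^{-1/10}$. If also $\operatorname{rank}\Gamma\ge K-2$, which always holds for $K\le3$, then $R_n\asymp n^{-1/10}$.*

*(d) If $L=1$, then $R_n\asymp n^{-1/\max\{10,\,2K-1\}}$.*

*Each upper bound is attained by all four estimators (2.3).*

**Theorem 3.2.** *Under (C1), (C2), (2.1) and model (V), if every class is isolated, then $R_n\asymp n^{-1/2}$, and the estimators (2.3) attain this rate. Otherwise $\inf_nR_n>0$.*

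For fixed $n$ and $G$, the risk of a bounded estimator is continuous in $\vartheta$. Hence the lower bounds survive the deletion of any nowhere dense subset of $\Theta(\Gamma)$, such as the set on which two slopes coincide.

To prove the upper bounds, we compare $\vartheta\in\Theta(\Gamma)$ with an arbitrary $\tilde\vartheta\in\Theta$, under the same $G$. A tilde marks quantities computed at $\tilde\vartheta$. Put
$$\epsilon=\max_{0\le k\le K,\ z}\|p_k(\cdot,z)-\tilde p_k(\cdot,z)\|_{L^2([-1,1]^d)},\qquad \alpha=\beta-\tilde\beta,\qquad \ell_k=\log(\pi_k/\tilde\pi_k).$$
We write $f=O_*(\epsilon)$ if $f$ and each of its $x$-derivatives are $O(\epsilon)$, uniformly in $x,z,\vartheta,\tilde\vartheta$. Lemma A.1 gives $p_k-\tilde p_k=O_*(\epsilon)$. All the probabilities are smooth and bounded away from zero, so
$$\log(p_k/\tilde p_k)=O_*(\epsilon),\qquad \log(\tilde\rho_k/\rho_k)=\ell_k+O_*(\epsilon).\tag{3.1}$$
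Since $\sum_{k\ge1}p_k/\pi_k=\sum_{k\ge1}\tilde p_k/\tilde\pi_k=1$, we also have
$$\sum_k\rho_k(\pi_k/\tilde\pi_k-1)=O_*(\epsilon).\tag{3.2}$$
Under (W), multiply (3.2) by the denominator of (2.2) and take linear combinations over $z$. For each fixed $\omega$ in the row space of $\Gamma$, this gives
$$\sum_k\omega_ke^{a_k+b_k^\top x}(\pi_k/\tilde\pi_k-1)=O_*(\epsilon).\tag{3.3}$$
Under (V) the same holds with an extra factor $1/\pi_k$ in the $k$-th term. In either model, therefore,
$$\ell_i=O_*(\epsilon)\quad\text{whenever class }i\text{ is isolated}.\tag{3.4}$$
Finally, under (W), $\log(\rho_j/\rho_k)$ is affine in $x$, so (3.1) yields
$$\ell_j-\ell_k=\text{an affine function}+O_*(\epsilon).\tag{3.5}$$

The central estimate is proved in Appendix C.

**Proposition 3.3.** *Assume model (W).*

*(i) Uniformly in $x$, $|\nabla(\ell_j-\ell_k)|\lesssim\epsilon^{1/5}$ and $|\nabla\ell_k|\lesssim|\alpha|+\epsilon^{1/5}$.*

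*(ii) Fix a nonzero, nonnegative $\omega$ in the row space of $\Gamma$. Let $J$ be its support, $q=|J|$ and $M=\max_{j,k\in J}|b_j-b_k|$. Then*
$$\min\{|\alpha|^5,\ |\alpha|^{q-1}(|\alpha|+M)^q\}\lesssim\epsilon .$$

*Proof of the upper bounds in Theorems 3.1 and 3.2.*

**Step 1: continuity of $\mu$.** We show that
$$|\mu-\tilde\mu|\lesssim\epsilon^\kappa,\tag{3.6}$$
with $\kappa=1,\ 1/3,\ 1/5$ and $\min\{1/5,\,2/(2K-1)\}$ in cases (a)–(d), respectively.

Let $F_k$ be the law of $(X,Z)$ in class $k$. Then $d\tilde F_k\propto e^{\phi_k}dF_k$, where $\phi_k=\log(\tilde\rho_k/\rho_k)$. By (3.1), the oscillation of $\phi_k$ is at most a constant times $\epsilon+\sup|\nabla\ell_k|$. The same bound then holds for the total variation distance between $F_k$ and $\tilde F_k$, so
$$|\mu-\tilde\mu|\lesssim\epsilon+\max_k\sup_x|\nabla\ell_k|.\tag{3.7}$$

*Case (a).* Combine (3.4) and (3.7). This also covers model (V).

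*Case (b).* By (3.4), $|\alpha|\lesssim\epsilon$. By (3.4) and (3.5), all second and third derivatives of every $\ell_k$ are $O(\epsilon)$. Differentiate along one coordinate, write $\beta$ for the corresponding coefficient, and put $v=\pi_k(1-\pi_k)$. We obtain
$$\beta^2(v-\tilde v)=O(\epsilon),\qquad \beta^3\{v(1-2\pi_k)-\tilde v(1-2\tilde\pi_k)\}=O(\epsilon).$$
Together these give $\beta^3(\pi_k-\tilde\pi_k)=O(\epsilon)$. The first derivative of $\ell_k$ is $\beta(\tilde\pi_k-\pi_k)+O(\epsilon)$, which is therefore $O(\epsilon^{1/3})$. Now use (3.7).

*Case (c).* The nonnegative vectors in the row space of $\Gamma$ form a nonzero pointed polyhedral cone. A vector on an extreme ray has at least $\operatorname{rank}\Gamma-1$ zero coordinates. So Proposition 3.3(ii) applies with $q\le3$ and gives $|\alpha|^5\lesssim\epsilon$. Use Proposition 3.3(i) and (3.7).

*Case (d).* Take $\omega$ to be the single row of $\Gamma$, so that $q=K$. Interpolate by $dF_{k,h}\propto e^{h\phi_k}dF_k$ for $0\le h\le1$. With $I=\mathrm I(T_1<\dots<T_K)$ and independent $X_k\sim F_{k,h}$,
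$$\frac{d\mu}{dh}=\operatorname{Cov}\Big\{I,\sum_k\phi_k(X_k)\Big\}.$$
By Proposition 3.3(i), replacing every $\phi_k$ by $\phi_1$ changes this by $O(\epsilon^{1/5})$. The resulting covariance would vanish if the $F_{k,h}$ were all equal, because $I$ would then be uncorrelated with every symmetric function of $X_1,\dots,X_K$.

The $F_{k,h}$ are within total variation distance $O(M+\epsilon^{1/5})$ of each other, and $\phi_1$ has oscillation $O(|\alpha|+\epsilon^{1/5})$. Hence
$$|\mu-\tilde\mu|\lesssim\epsilon^{1/5}+M|\alpha|.$$
Since $(M|\alpha|)^{K-1/2}\le|\alpha|^{K-1}(|\alpha|+M)^K$, Proposition 3.3(ii) proves (3.6).

**Step 2: the likelihood.** Take $\tilde\vartheta=\widehat\vartheta$. Let $P$ and $P_n$ be the true and empirical laws of the observed data. By (C1), Pinsker's inequality and the definition of $\widehat\vartheta$,
$$\epsilon^2\lesssim P\log(p/\tilde p)\le(P_n-P)\log(\tilde p/p).$$
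Let $\mathcal H$ be the direct sum, over outcomes $k$ and levels $z$, of Sobolev spaces $H^m([-1,1]^d)$ with integer $m>d/2$. Evaluation functionals on $\mathcal H$ are uniformly bounded, so $\mathbb E\|P_n-P\|^2_{\mathcal H^*}\lesssim1/n$. By (3.1), $\|\log(\tilde p/p)\|_{\mathcal H}\lesssim\epsilon$. Thus $\epsilon\lesssim\|P_n-P\|_{\mathcal H^*}$, and $\mathbb E\epsilon^2\lesssim1/n$.

**Step 3: the U-statistics.** At a fixed $\tilde\vartheta$, the normalised numerator and denominator of (2.3) are U-statistics. Each derivative of their kernels in $\tilde\vartheta$ is bounded, so the corresponding derivative of the U-statistic has variance $O(1/n)$. Sobolev's inequality on $\Theta$ shows that their deviations from their means, maximised over $\Theta$, have expectation $O(n^{-1/2})$.

The weight $D_{k,*}(\tilde\vartheta)$ is bounded, and under $\tilde\vartheta$ its conditional mean given $(X,Z)$ is $\tilde\rho_k$. Under $\vartheta$ that conditional mean is therefore $\tilde\rho_k+O(\epsilon)$. With $\tilde\theta_k=\int\tilde\rho_k\,dG$, the two U-statistics have means $\tilde\mu\prod_k\tilde\theta_k+O(\epsilon)$ and $\prod_k\tilde\theta_k+O(\epsilon)$. The product is bounded away from zero, and $\widehat\mu_*\in[0,1]$. Steps 1 and 2 now give
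$$\mathbb E|\widehat\mu_*-\mu|\lesssim n^{-1/2}+\mathbb E\epsilon^\kappa\lesssim n^{-\kappa/2}.\qquad\square$$

## 4 Least favourable scenarios

### 4.1 Setup

Let $T$ have a density $g\ge1/4$ on $[-1,1]$. Take the other coordinates of $X$ and the instrument to be uniform, with all variables independent. Then (C1) holds. We construct pairs of parameters in $\Theta(\Gamma)$ for which all probabilities are smooth functions of $y=\delta t$ and $z$, where $\delta>0$ is small.

Suppose that $p_k/\tilde p_k=1+O(\delta^m)$ for $k\ge1$, and hence for $k=0$, while $|\mu-\tilde\mu|\gtrsim\delta^l$. The Kullback–Leibler divergence is then $O(\delta^{2m})$. Taking $\delta$ to be a small multiple of $n^{-1/(2m)}$ makes the two sample distributions differ by at most $1/2$ in total variation. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) gives
$$R_n\ge|\mu-\tilde\mu|/4\gtrsim n^{-l/(2m)}.\tag{4.1}$$

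To separate the values of $\mu$, let $u_k$ be the derivative of $\log\sum_z\rho_k$ with respect to $y$ at $y=0$.

**Lemma 4.1.** *If the vector $u-\tilde u$ is not constant, there is a density $g\ge1/4$ for which $|\mu-\tilde\mu|\gtrsim\delta$ for all small $\delta$.*

*Proof.* In class $k$, the test has density $g(t)\{1+\delta u_k(t-\mathbb ET)+O(\delta^2)\}$. If $T_{(k)}$ are the order statistics of $K$ draws from $g$, it follows that
$$\mu-\tilde\mu=\frac{\delta}{K!}\sum_k(u_k-\tilde u_k)(\mathbb ET_{(k)}-\mathbb ET)+O(\delta^2).$$
The sum equals $\int_0^1Q\psi$. Here $Q$ is the quantile function of $g$, $\psi=\sum_k(u_k-\tilde u_k)(\mathsf b_k-1)$, and $\mathsf b_k$ is the $\mathrm{Beta}(k,K+1-k)$ density. The $\mathsf b_k$ are linearly independent and sum to $K$. So $\psi$ is a nonzero polynomial with integral zero.

With $\Psi(s)=\int_0^s\psi$, the sum is $-\int_0^1Q'\Psi$. If $\int\Psi\ne0$, take $Q'=2$. Otherwise take $Q'=2+\eta\Psi$ with a small $\eta>0$. In both cases set $Q(0)=-1$. $\square$

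For a nonzero $v\in\ker\Gamma$, let $J_+$, $J_-$ and $J_0$ be the sets on which $v_k$ is positive, negative and zero. Both $J_+$ and $J_-$ are nonempty, and for every $z$,
$$\sum_{k\in J_+}|v_k|\Gamma_{zk}=\sum_{k\in J_-}|v_k|\Gamma_{zk}=:W_z.\tag{4.2}$$
We shall use the two logistic curves
$$\sigma_1(y)=\frac{3e^{4y}}{1+3e^{4y}},\qquad \sigma_2(y)=\frac{3e^{5y}}{2+3e^{5y}}.$$

### 4.2 The scenarios

**I. Model (W), no class isolated.** No coordinate vanishes identically on $\ker\Gamma$, so we can choose $v$ with $J_0$ empty. Put $n_k(z)=|v_k|\Gamma_{zk}/W_z$, and define the first law by
$$\rho_k=n_k\sigma_2(y),\quad \pi_k=\sigma_1(y)\qquad(k\in J_+),$$
$$\rho_k=n_k\{1-\sigma_2(y)\},\quad \pi_k=1-\sigma_1(-y)\qquad(k\in J_-).$$
For the second law, interchange $\sigma_1$ and $\sigma_2$. Both laws satisfy (2.1) and (W), by (4.2).

On $J_+$ we have $p_k=\tilde p_k$. On $J_-$,
$$p_k=\frac{2n_k}{(2+3e^{5y})(1+3e^{-4y})},\qquad \tilde p_k=\frac{2n_k}{(1+3e^{4y})(2+3e^{-5y})}.$$
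The denominators differ by
$$6(\sinh5y-2\sinh4y+3\sinh y)=54y^5+O(y^7),$$
because $5+3=2\cdot4$ and $5^3+3=2\cdot4^3$.

The pair $(u_k,\tilde u_k)$ equals $(2,1)$ on $J_+$ and $(-3,-3)$ on $J_-$. Lemma 4.1 and (4.1), with $m=5$ and $l=1$, give $R_n\gtrsim n^{-1/10}$. This proves the lower bound in Theorem 3.1(c), and one of the two bounds needed for (d).

**II. Model (W), not every class isolated.** Take any nonzero $v\in\ker\Gamma$. Let $\rho_k$ be proportional to $|v_k|\Gamma_{zk}$ on $J_+$, to $3e^{-2y}|v_k|\Gamma_{zk}$ on $J_-$, and to $\Gamma_{zk}$ on $J_0$. Let $\pi_k=\sigma_1(y)$ on $J_+\cup J_0$, and $\pi_k=1-\sigma_1(-y)$ on $J_-$. For the second law, replace $v$ by $-v$.

By (4.2), the two laws have the same normalising factor. Hence
$$\frac{p_k}{\tilde p_k}=\left(\frac{e^{3y}+3e^{-y}}{e^{-3y}+3e^{y}}\right)^{\operatorname{sgn}v_k}=1+O(y^3),$$
since the numerator and denominator differ by $8\sinh^3y$. Also $u_k-\tilde u_k=2\operatorname{sgn}v_k$. Thus $R_n\gtrsim n^{-1/6}$, which proves the lower bound in (b).

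**III. Either model, any instrument.** Take $\pi_k=\tilde\pi_k=1/2$, so that (W) and (V) agree. Let $\rho_k\propto\Gamma_{zk}$ and $\tilde\rho_k\propto\Gamma_{zk}e^{y\,\mathrm I(k=K)}$. Then $u=0$, while $\tilde u_K>0$ and $\tilde u_k<0$ for $k<K$. With $m=l=1$, we obtain $R_n\gtrsim n^{-1/2}$.

**IV. Model (W), no instrument.** Put
$$N_j=\binom{2K-1}{j}e^{jy},\qquad E=\sum_{k=1}^KN_{2k-2},\qquad \tilde E=\sum_{k=1}^KN_{2k-1}.$$
Then $E-\tilde E=(1-e^y)^{2K-1}$. Define
$$\rho_k=\frac{N_{2k-2}}E,\qquad \tilde\rho_k=\frac{N_{2k-1}}{\tilde E},\qquad \pi_k=1-\tilde\pi_k=\frac{N_{2k-1}}{N_{2k-2}+N_{2k-1}}.$$
These laws belong to the model, and $p_k/\tilde p_k=\tilde E/E=1+O(\delta^{2K-1})$.

Up to this error, the second law tilts every class density $f_k$ of $T$ by the same factor $e^{\delta t}$. Interpolate by $f_{k,h}\propto e^{h\delta t}f_k$, and put $\Sigma=\sum_kT_k$. Then $d\mu/dh=\delta\operatorname{Cov}_h(I,\Sigma)$, where $I$ is as in Step 1. Moreover,
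$$f_{k,h}=g(t)\{1+\delta(2k+\gamma_h)(t-\mathbb ET)+O(\delta^2)\},$$
with $\gamma_h$ not depending on $k$.

Expand the covariance around independent sampling from $g$, under which $I$ is independent of the order statistics. The constant term vanishes. The coefficient of $\delta$ is the joint third cumulant of $I$, $\Sigma$ and $\sum_k(2k+\gamma_h)T_k$. Adding a multiple of $\Sigma$ to the last variable does not change this cumulant, so we may replace that variable by $\sum_k(2k-K-1)T_k$. This sum has mean zero, is uncorrelated with $\Sigma$, and equals $\sum_{i<j}|T_i-T_j|$ when $I=1$. Consequently,
$$\tilde\mu-\mu=\frac{\delta^2}{K!}\binom K2\operatorname{Cov}_g(T_1+T_2,\,|T_1-T_2|)+O(\delta^3).$$

Take $g(t)=(2+t)/4$, which has mean $1/6$ and distribution function $F(t)=(1+t)(3+t)/8$. The covariance is
$$4\int_{-1}^1(t-\tfrac16)F(1-F)\,dt=-\tfrac7{90}.$$
With $m=2K-1$ and $l=2$, (4.1) gives $R_n\gtrsim n^{-1/(2K-1)}$. Together with Scenario I, this proves the lower bound in (d).

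**V. Model (V), not every class isolated.** Take a nonzero $v\in\ker\Gamma$ and $b=0$. Set $e^{a_k}=|v_k|$ outside $J_0$ and $a_k=0$ on $J_0$. By (4.2), $\sum_k\operatorname{sgn}(v_k)m_k(z)=0$. Let
$$1/\pi_k=1+(1+\tfrac12\operatorname{sgn}v_k)e^{-y},$$
and replace $v$ by $-v$ for the second law.

Under both laws $p_k=m_k(z)\operatorname{expit}(y)$, so the observed distributions are identical. However,
$$\rho_k=m_k(z)\{1+\tfrac12\operatorname{sgn}(v_k)\operatorname{expit}(-y)\},$$
which gives $u_k-\tilde u_k=-\frac4{15}\operatorname{sgn}v_k$. By Lemma 4.1, $\mu\ne\tilde\mu$ for some fixed $\delta$, and therefore $\inf_nR_n>0$.

This completes the proofs of Theorems 3.1 and 3.2. $\square$

## 5 Application

Consider three classes and a numerical instrument with $L$ distinct values that enters the disease model linearly, with coefficients $g_1,g_2,g_3$. The columns of $\Gamma$ are then the functions $z\mapsto e^{g_kz}$. Two columns are proportional exactly when their coefficients agree. Three columns with distinct coefficients are linearly independent exactly when $L\ge3$. Theorems 3.1 and 3.2 give the following orders for the minimax risk of the VUS.

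| Instrument | Isolated classes | Model (W) | Model (V) |
|---|---|---|---|
| absent, or $g_1=g_2=g_3$ | 0 | $n^{-1/10}$ | $1$ |
| $L=2$, coefficients distinct | 0 | $n^{-1/10}$ | $1$ |
| $L\ge2$, exactly two coefficients equal | 1 | $n^{-1/6}$ | $1$ |
| $L\ge3$, coefficients distinct | 3 | $n^{-1/2}$ | $n^{-1/2}$ |

The second row holds however large the coefficients are. It describes the typical binary instrument allowed by condition (D1) of To, Adimari and Chiogna (2019). The third row shows that a binary instrument singling out one class gives a better rate than one distinguishing all three. These comparisons concern a fixed $\Gamma$; the constants are not uniform as $\Gamma$ moves between rows.

The slow rate does not require very small slopes. In Scenario I with $\delta=0.1$, the two laws have disease log-odds slopes $0.5$ and $0.4$. Yet all their observable probabilities agree to a relative error below $3\times10^{-5}$ over the whole range of the test.

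## 6 Conclusion

For three classes, under (C1) and (C2), the worst-case value of a finite-valued instrument is decided by the number of classes it isolates. In the whole-population model, the full likelihood estimators are rate optimal for every such instrument. Moving to the verified-only model keeps the root-$n$ guarantee when all classes are isolated, and otherwise loses uniform consistency.

These are worst-case statements, compatible with the finite-sample gains that To, Adimari and Chiogna (2019) report at particular parameter values. We have not treated unbounded covariates or other link functions. For $K\ge4$ and $L\ge2$, with no isolated class and $\operatorname{rank}\Gamma<K-2$, we have proved only the lower bound $n^{-1/10}$.

## Appendix A. Exponential sums

**Lemma A.1.** *In both models, $p_k-\tilde p_k=O_*(\epsilon)$ for $0\le k\le K$.*

*Proof.* Clearing denominators gives $p_k-\tilde p_k=h/w$. The function $w$ is bounded away from zero and has bounded derivatives. The function $h$ is a linear combination of a bounded number of exponentials $e^{\xi^\top x}$, with $\xi$ real and bounded. It suffices to bound each derivative of $h$ by a constant times $\|h\|_{L^2}$.

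In one dimension, $h$ solves $\prod_{i=1}^N(\partial-\xi_i)h=0$. The solution is linear in its initial data and continuous in those data and the $\xi_i$. Its $L^2$ norm is positive when the data are nonzero. Compactness of the unit sphere of initial data and of the range of the $\xi_i$ gives $\sup|h^{(j)}|\le C_j\|h\|_{L^2}$.

Partial derivatives of $h$ have the same form as $h$. In $d$ dimensions, apply the one-dimensional inequality in each coordinate in turn. $\square$

**Lemma A.2.** *For fixed $q$, consider a sequence of functions*
$$H(t)=\sum_{k=1}^qe^{b_kt}\{y_ke^{\alpha t}-x_k+\zeta_k(t)\},$$
*where the real numbers $b_k$ and $\alpha\ne0$ are bounded, and the $y_k$ are positive and bounded away from zero. Suppose that, for $0\le j\le2q-1$,*
$$H^{(j)}(0)=O(\epsilon),\qquad \zeta_k^{(j)}(0)=o(|\alpha|^j)+O(\epsilon).$$
*Then $|\alpha|^{q-1}(|\alpha|+M)^q=O(\epsilon)$, where $M=\max_{j,k}|b_j-b_k|$.*

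*Proof.* Reflecting $t$ if necessary, assume $\alpha>0$. List the numbers $b_k$ and $b_k+\alpha$ as nodes $\xi_1,\dots,\xi_{2q}$, and call the latter ones shifted. Put
$$\Omega(\xi)=\prod_i(|\xi-\xi_i|+\alpha),\qquad \Omega^*=\max_k\Omega(b_k).$$
Moving $\xi$ by $O(\alpha)$ changes $\Omega(\xi)$ by a bounded factor.

Start at a maximising $b_k$ and move upwards through the $b_j$, in steps of at most $2\alpha$, for as long as possible. We reach a point $b^*$ with $\Omega(b^*)\asymp\Omega^*$ and no $b_j$ in $(b^*,b^*+2\alpha]$. All nodes in this interval are shifted, and they lie in $(b^*,b^*+\alpha]$. There are at most $q$ of them, including $b^*+\alpha$. So two consecutive nodes in $[b^*,b^*+\alpha]$ are at least $\alpha/q$ apart.

Let $N$ index the nodes from the upper end of this gap to $b^*+\alpha$. They are all shifted, and their convex hull is at distance at least $\alpha/q$ from every other node. Set $Q(\xi)=\prod_{i\notin N}(\xi-\xi_i)$. This polynomial has degree at most $2q-1$ and bounded coefficients. Therefore
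$$O(\epsilon)=Q(\partial)H(0)=\sum_{k:\ b_k+\alpha\text{ indexed by }N}y_kQ(b_k+\alpha)+\sum_{k,j}\frac{Q^{(j)}(b_k)}{j!}\zeta_k^{(j)}(0).$$
The terms of the first sum have the same sign, and each has magnitude $\gtrsim\Omega^*\alpha^{-|N|}$. On the other hand,
$$\frac{\alpha^j|Q^{(j)}(b_k)|}{j!}\le\prod_{i\notin N}(|b_k-\xi_i|+\alpha)\le\Omega^*\alpha^{-|N|}.$$
So the second sum is $o(\Omega^*\alpha^{-|N|})+O(\epsilon)$. Since $|N|\ge1$ and $\alpha$ is bounded, we get $\Omega^*/\alpha=O(\epsilon)$. Finally,
$$(\Omega^*)^2\ge\Omega(\min_kb_k)\,\Omega(\max_kb_k)\ge\{\alpha(\alpha+M)\}^{2q}.\qquad\square$$

## Appendix B. The log-ratio of two verification curves

For scalar $\beta$ and $\pi_i(t)=\operatorname{expit}(c_i+\beta t)$, $i=1,2$, define
$$\tau=\beta(\pi_2-\pi_1)=\{\log(\pi_1/\pi_2)\}',\qquad s=\beta(\pi_1+\pi_2-1),\qquad S=\beta^2\sum_i\pi_i(1-\pi_i).$$
Put $U=s^2-S$ and $\Phi=4U-3s^2+\tau^2$. Direct calculation gives
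$$\beta^2=3s^2-2U+\tau^2,\tag{B.1}$$
together with $\tau'=-\tau s$, $s'=S$ and $S'=s(\tau^2-S)$. Hence
$$\tau'=-\tau s,\quad \tau''=\tau U,\quad \tau'''=-\tau s\Phi,\quad \tau''''=\tau\{U\Phi+6s^2(\tau^2-S)\}.\tag{B.2}$$
From now on these quantities are evaluated at $t=0$. If $\beta\ne0$, then $S>|\tau s|$, since $|\tau s|=\beta^2|\pi_2(1-\pi_2)-\pi_1(1-\pi_1)|$. For bounded $c_i$, we also have $S\asymp\beta^2$ and $|\tau|\asymp|\beta||c_1-c_2|$.

**Lemma B.1.** *Let $c_i,\tilde c_i,\beta,\tilde\beta$ be bounded. Suppose that $|\tau^{(j)}-\tilde\tau^{(j)}|\le\epsilon$ for $j=1,\dots,4$, and that $|\tau|\ge|\tilde\tau|$. Then $\beta^4|\tau-\tilde\tau|\lesssim\epsilon$. In particular, $|\tau-\tilde\tau|^5\lesssim\epsilon$.*

*Proof.* The last claim follows from $|\tau-\tilde\tau|\le2|\beta|$. For the first, we may assume $\tau\ne\tilde\tau$, so that $\beta\ne0$. Rescaling time replaces $(\beta,\tilde\beta)$ by $(1,\tilde\beta/\beta)$ and divides $\tau^{(j)}$ by $\beta^{j+1}$. It is thus enough to prove $|\tau-\tilde\tau|\lesssim\epsilon$ when $\beta=1$ and $\tilde\beta$ is an arbitrary real number.

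Suppose this fails along a sequence. Put $\theta=\tilde\tau/\tau\in[-1,1)$ and $\eta=\epsilon/|\tau|$, so that $\eta=o(1-\theta)$. By (B.2),
$$s=\theta\tilde s+O(\eta),\qquad U=\theta\tilde U+O(\eta),\tag{B.3}$$
$$s\Phi=\theta\tilde s\tilde\Phi+O(\eta),\tag{B.4}$$
$$U\Phi+6s^2(\tau^2-S)=\theta\{\tilde U\tilde\Phi+6\tilde s^2(\tilde\tau^2-\tilde S)\}+O(\eta).\tag{B.5}$$
Since $S\asymp1$, we have $|s|+|U|\gtrsim1$. So (B.3) implies $|\theta|(1+\tilde\beta^2)\gtrsim1$.

*First, $\tilde\beta$ is bounded.* Otherwise, along a subsequence, $|\tilde\beta|\to\infty$, $\tilde s/\tilde\beta\to x$ and $\tilde S/\tilde\beta^2\to w>0$, while $|\tilde\tau|\le1$. Divide (B.4) by $\theta\tilde\beta^3$ and (B.5) by $\theta\tilde\beta^4$. In the limit,
$$x(x^2-4w)=0,\qquad (x^2-w)(x^2-4w)-6x^2w=0.$$
These equations are incompatible with $w>0$. We may therefore assume that all quantities converge and that $\theta$ has a nonzero limit.

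*Suppose the limit is $-\lambda<0$.* Pass to the limit in all quantities. Then (B.3) gives $\tilde s=-s/\lambda$ and
$$S+\lambda\tilde S=s^2(1+1/\lambda).$$
In particular, $s\ne0$. As $S>|\tau s|$ and $\tilde S\ge|\tilde\tau\tilde s|=|\tau s|$, it follows that $|s|\ge\lambda|\tau|$. Next, (B.4) gives $\Phi=\tilde\Phi$, and (B.5) reduces to $(1+\lambda)\tau^2=S+\tilde S/\lambda$. This is impossible, because
$$S+\tilde S/\lambda>(1+1/\lambda)|\tau s|\ge(1+\lambda)\tau^2.$$

*Suppose the limit is positive.* Substituting (B.3) in the definition of $\tilde\Phi$ gives
$$\Phi-\tilde\Phi=(1-\theta)\left\{\frac{(3-\theta)s^2}{\theta^2}+\frac{4S}{\theta}+(1+\theta)\tau^2\right\}+O(\eta)\gtrsim1-\theta.$$
By (B.3) and (B.4), $s(\Phi-\tilde\Phi)=O(\eta)$, so $s\to0$. Also, (B.3) shows that $\tilde S-S=O(1-\theta)$. Hence (B.5) yields
$$U(\Phi-\tilde\Phi)=O\{s^2(1-\theta)+\eta\}=o(1-\theta).$$
Thus $U\to0$ as well, which contradicts $|s|+|U|\gtrsim1$. $\square$

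## Appendix C. Proof of Proposition 3.3

*Part (i).* Restrict (3.5) to a line through any given point $x$, and consider the classes $j$ and $k$. The derivative of $\ell_j-\ell_k$ along the line is $\tau-\tilde\tau$, and its next four derivatives are $O(\epsilon)$. Lemma B.1, with the two laws interchanged if necessary, gives the first bound.

For the second bound, write
$$\nabla\ell_k=\alpha(1-\pi_k)-\tilde\beta(\pi_k-\tilde\pi_k).$$
By (3.2), the average of these vectors with weights proportional to $\rho_k/\tilde\pi_k$ is $O(|\alpha|+\epsilon)$. By the first bound, they differ from each other by $O(\epsilon^{1/5})$.

*Part (ii).* Choose a unit vector $\nu$ on which both $\alpha$ and a difference $b_j-b_k$ attaining $M$ project with at least $1/\sqrt2$ of their length. Restricting to $x=t\nu$, we may treat all slopes as scalars.

Suppose the claim fails. Then there is a sequence along which $\alpha\ne0$ and
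$$\epsilon=o(|\alpha|^5),\qquad \epsilon=o\{|\alpha|^{q-1}(|\alpha|+M)^q\}.\tag{C.1}$$
We show that Lemma A.2 applies, contradicting the second relation.

Put $\delta=\max(|\beta|,|\tilde\beta|)$, $r=\max_{j,k}|c_j-c_k|$ and $w_k=e^{-c_k}$. Pass to a subsequence along which $c$, $\tilde c$ and $(\beta,\tilde\beta)/\delta$ converge, the last to $(\kappa,\tilde\kappa)$.

We have $\pi_k/\tilde\pi_k-1=\pi_ke^{-\beta t}(\tilde w_ke^{\alpha t}-w_k)$. Dividing (3.3) by $\pi_1e^{-\beta t}$ therefore gives
$$\sum_{k\in J}C_ke^{b_kt}\{1+h_k(t)\}(\tilde w_ke^{\alpha t}-w_k)=O_*(\epsilon),\tag{C.2}$$
where the constants $C_k$ are bounded above and away from zero, and
$$h_k(t)=\frac{\pi_k(t)\pi_1(0)}{\pi_1(t)\pi_k(0)}-1.$$
Note that $h_k(0)=0$ and $h_k^{(j)}(0)=O(r|\beta|^j)$ for $j\ge1$. So (C.2) has the form required by Lemma A.2, with
$$\zeta_k=C_kh_k\cdot(\tilde w_ke^{\alpha t}-w_k).$$

*Case 1: $\kappa\ne\tilde\kappa$ and $r|\beta|/\delta\to0$.* Here $|\alpha|\asymp\delta$, so $\zeta_k^{(j)}(0)=o(|\alpha|^j)$. Lemma A.2 applies to (C.2).

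*Case 2: $\kappa\ne\tilde\kappa$ and $r|\beta|/\delta$ has a positive limit.* Again $|\alpha|\asymp\delta$, so $\epsilon=o(\delta^5)$. Rescale time by $\delta$ and pass to the limit. By (3.5), every pair of classes then satisfies the assumptions of Lemma B.1 with $\epsilon=0$. Hence $\tau=\tilde\tau$ for every pair.

In the limit, $\kappa\ne0$ and the $c_k$ are not all equal. So each class $k$ belongs to a pair with $\tau\ne0$. For this pair, (B.2) gives $s=\tilde s$ and $U=\tilde U$, and then (B.1) gives $\tilde\kappa=-\kappa$. The equalities $\tau=\tilde\tau$ and $s=\tilde s$ now imply $\tilde c_k=-c_k$ in the limit.

It follows that, along the sequence,
$$\pi_k/\tilde\pi_k-1=e^{c_k+\beta t}-1+\chi_k(t),\qquad \chi_k^{(j)}(0)=o(|\beta|^j).$$
Lemma A.2 applies directly to (3.3), with $\beta$ in the role of $\alpha$. This suffices, since $|\beta|\asymp|\alpha|$.

*Case 3: $\kappa=\tilde\kappa$.* Now $\tilde\beta/\beta\to1$. For each pair of classes, Lemma B.1 gives $\tau-\tilde\tau=O(\epsilon/\delta^4)$. The first two identities in (B.2) then give
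$$\tau(s-\tilde s)=O(\epsilon/\delta^3),\qquad \tau(U-\tilde U)=O(\epsilon/\delta^2).$$
By (B.1), $\tau(\beta^2-\tilde\beta^2)=O(\epsilon/\delta^2)$. Choose a pair attaining $r$, and then repeat the argument with the two laws interchanged. Since $|\beta^2-\tilde\beta^2|\asymp\delta|\alpha|$, we obtain
$$(r+\tilde r)\,|\alpha|\,\delta^4=O(\epsilon).\tag{C.3}$$
With (C.1), this shows that $r+\tilde r=o(|\alpha|/\delta)$.

At $t=0$, (C.2) says that a weighted average of the differences $\tilde w_k-w_k$ is $O(\epsilon)$. Each difference is therefore $O(r+\tilde r+\epsilon)=O(|\alpha|/\delta)$. So the $j$-th derivative of $\tilde w_ke^{\alpha t}-w_k$ at zero is $O(|\alpha|\delta^{j-1})$ for every $j\ge0$. Leibniz's rule and (C.3) give
$$\zeta_k^{(j)}(0)=O(r|\alpha|\delta^{j-1})=O(\epsilon\,\delta^{j-5}).$$
This is $o(|\alpha|^j)$ for $j\le5$, by (C.1), and it is $O(\epsilon)$ for $j>5$. Lemma A.2 applies to (C.2).

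After passing to a further subsequence, one of these three cases occurs, and each contradicts (C.1). $\square$
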